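\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\ve{\varepsilon}
\newcommand\p{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\J{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\begin{document}

\title[Continuity of the log-optimal portfolio]{Continuity of the log-optimal portfolio under transaction costs for fractional Brownian motion with Hurst parameter close to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider logarithmic utility from terminal wealth under proportional transaction costs in the fractional Black-Scholes model, with the whole past of the driving noise observed. We show that there is an absolute constant $H_0<1$ such that, for Hurst parameters $H\in(H_0,1)$ and arbitrary drift, volatility, spread and finite horizon, the optimal portfolio has no jumps between the initial and the terminal date. It changes only on a perfect set of Lebesgue measure zero. For this utility and this range of~$H$, this proves the continuity conjectured by Czichowsky and Schachermayer [\emph{Ann.\ Appl.\ Probab.}~27, 2017]. The proof replaces the explicit shadow price of Gerhold, Muhle-Karbe and Schachermayer [\emph{Finance Stoch.}~17, 2013] by a family of linear stopping games.
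\end{abstract}

\maketitle

\section{Introduction}

A portfolio problem under transaction costs is specified by a price process, a bid-ask spread and a utility function. Our market consists of a bond with price one and a stock with \emph{ask price} $S=e^X$, where
\begin{equation}\label{eq:model}
X_t=\mu t+\sigma\int_{-\infty}^t\big(K(t-u)-K(-u)\big)dW_u,\qquad K(u)=(u^+)^{H-1/2}.
\end{equation}
Here $W$ is a two-sided Brownian motion, $\mu\in\R$, $\sigma>0$ and $H\in(\frac12,1)$. The integral is a multiple of fractional Brownian motion with Hurst parameter~$H$, so that \eqref{eq:model} is the \emph{fractional Black-Scholes model}. The filtration $(\F_t)_{t\ge0}$ is the usual augmentation of $\sigma(W_u:-\infty<u\le t)$. The \emph{bid price} is $(1-\lambda)S=e^{X-\ell}$, where $\lambda\in(0,1)$ and $\ell=-\log(1-\lambda)$. The investor has logarithmic utility and a horizon $T\in(0,\infty)$.

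\begin{definition}
A \emph{strategy} is an adapted c\`adl\`ag finite variation process $(\varphi^0,\varphi)$ of holdings in bond and stock, with $(\varphi^0_{0-},\varphi_{0-})=(1,0)$, $\varphi_T=0$ and
$$d\varphi^0=(1-\lambda)S\,d\varphi^\downarrow-S\,d\varphi^\uparrow,\qquad \varphi^0+\varphi^+(1-\lambda)S-\varphi^-S\ge0 .$$
It is called \emph{$\log$-optimal} if it maximizes $\E[\log\varphi^0_T]$. Its \emph{trading set} is the support in $[0,T]$ of the restriction of $|d\varphi|$ to $(0,T)$.
\end{definition}

In the Black-Scholes case $H=\frac12$, problems of this kind are well understood \cite{TKA,DN,DY}. After an initial transaction, the fraction of wealth held in stock is reflected at the boundaries of a no-trade region. The holdings are therefore continuous and move like a local time. Following Kallsen and Muhle-Karbe~\cite{KMK}, Gerhold, Muhle-Karbe and Schachermayer~\cite{GMS} described the growth-optimal portfolio through an explicit \emph{shadow price}. This is an It\^o process inside the spread which pastes smoothly to the ask or bid price whenever the investor trades. They asked whether a similar picture holds for geometric fractional Brownian motion.

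The model \eqref{eq:model} is not a semimartingale, but it is free of arbitrage under transaction costs~\cite{Gua}. Shadow prices were shown to exist by Czichowsky and Schachermayer~\cite{CS} for exponential utility, and by Czichowsky, Peyre, Schachermayer and Yang~\cite{CPSY} for logarithmic utility. We use the following results. The first is contained in \cite[Theorems 2.4, 2.5 and 3.1]{CPSY}. The second is the two-way crossing property due to Peyre~\cite{Pey} (compare \cite[Section~2]{CPSY}).

\begin{theorem}[\cite{CPSY,Pey}]\label{thm:known}
{\rm(i)} There are a $\log$-optimal strategy $(\varphi^0,\varphi)$ and an It\^o process $d\tilde S=\tilde S(\tilde\mu\,dt+\tilde\sigma\,dW)$ with values in $[(1-\lambda)S,S]$ such that $\varphi$ increases only on $\{\tilde S=S\}$ and decreases only on $\{\tilde S=(1-\lambda)S\}$. The wealth $\tilde V=\varphi^0+\varphi\tilde S$ is strictly positive, and Merton's rule holds:
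\begin{equation}\label{eq:merton}
\tilde\mu=\tilde\sigma^2\varphi\tilde S/\tilde V .
\end{equation}

{\rm(ii)} For every stopping time $\alpha$, a.s.\ on $\{\alpha<T\}$, the process $X-X_\alpha$ takes both signs in every right neighbourhood of~$\alpha$.
\end{theorem}

Assertion~(i) then holds for every $\log$-optimal strategy, with the same~$\tilde S$. Indeed, the wealth of such a strategy in terms of~$\tilde S$, divided by~$\tilde V$, is a supermartingale which starts and ends at one.

Theorem~\ref{thm:known} does not say how the investor trades. It was conjectured in the introduction of~\cite{CS}, in the setting of that paper, that the shadow price touches the boundaries of the spread on a Cantor-like set, and that the optimal strategy is continuous on $(0,T)$ and of local time type. Continuity is not evident. The predictable part of the return over a short period~$\delta$ is of order~$\delta^H$, far above the order~$\delta$ of a drift. Buying opportunities thus appear abruptly, and it might well be optimal to take them in blocks. In fact, a seminar abstract by Peyre~\cite{Talk} announces that long-run optimal trading of fractional Brownian motion differs from the continuous, local time behaviour of the semimartingale case. We know of no published proof of either continuity or discontinuity for any $H\neq\frac12$. (For small-cost asymptotics of a related fractional tracking problem, see~\cite{Aut}.)

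\medskip

Our main result settles the question of continuity for large Hurst parameters.

\begin{theorem}\label{thm:main}
There is an absolute constant $H_0<1$ such that the following holds for all $H\in(H_0,1)$, $\mu\in\R$, $\sigma>0$, $\lambda\in(0,1)$, $T\in(0,\infty)$ and every $\log$-optimal strategy.
\begin{enumerate}
\item[(i)] Almost surely, $(\varphi^0,\varphi)$ is continuous on $(0,T)$.
\item[(ii)] Almost surely, the trading set is either empty or a Cantor set of Lebesgue measure zero. The second alternative has positive probability.
\end{enumerate}
\end{theorem}

The starting point is an observation about~\cite{GMS}. The ODE which determines the shadow price there says that $1/(c+\tilde S)$ is a local martingale while the ratio $c=\varphi^0/\varphi$ is constant. For fixed~$c$, this is a \emph{linear} condition. In Section~\ref{sec:games} we use it to describe the no-trade region by a family of stopping games, for every $H\in(\frac12,1)$. Connections between singular control and families of stopping problems or games are classical (cf.~\cite{KW,BEK}, and \cite{DY} for the Black-Scholes model). The work lies in showing that games with different parameters do not stop at the same time.

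We explain the idea in Section~\ref{sec:heur}. In Section~\ref{sec:loc} we show that, after a jump, the probability of escaping from the ask price on time scales between $\delta$ and~$1$ is at most of order about~$\delta^H$. Section~\ref{sec:past} contains a comparison theorem for Brownian motion seen backwards from a monotone stopping time. Section~\ref{sec:escape} proves a fractional version of smooth pasting and deduces lower bounds for the escape probability. In Section~\ref{sec:proof} these are combined into a bound of order $\delta^{1-c}$, with an absolute constant $c>0$, which gives the theorem.

The result falls short of the full conjecture. Our constant $H_0$ is very close to one and we have not computed it. We make no claim about $H\le H_0$, about other utility functions or the infinite horizon, or about finer properties of the trading and touching sets.

\section{The no-trade region via stopping games}\label{sec:games}

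\subsection{Forecasts}
Write $w_t(u)=W_t-W_{t-u}$, $u\ge0$. The \emph{forecast} at time~$t$ is the function $x_t(s)=\E[X_{t+s}|\F_t]=X_t+f_t(s)$. Integration by parts gives
\begin{equation}\label{eq:f}
f_t(s)=\mu s+\sigma\int_0^\infty\big(K'(u)-K'(u+s)\big)w_t(u)\,du .
\end{equation}
By the H\"older continuity and the growth of Brownian paths, a.s.
\begin{equation}\label{eq:holder}
\sup_{t\le T,\ 0<s\le1}s^{-H'}|f_t(s)|<\infty\qquad\mbox{for all }H'<H .
\end{equation}
If $x_t=x$ and $B_u=W_{t+u}-W_t$, then
\begin{equation}\label{eq:flow}
x_{t+s}(v)=x(s+v)+\sigma\int_0^sK(s+v-u)\,dB_u .
\end{equation}
Such integrals are defined for every continuous path~$B$ by integration by parts. With $B^*_s=\sup_{u\le s}|B_u|$, we have
\begin{equation}\label{eq:noise}
\Big|\int_0^sK(s+v-u)\,dB_u\Big|\le K(s+v)B_s^* .
\end{equation}
For arbitrary $x\in C(\R_+)$, we write $\p_{t,x}$ for the model \eqref{eq:flow} driven by a Brownian motion~$B$, with $X_u=x_u(0)$ and $f_u=x_u-X_u$.

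We order paths by $B\preceq B'$ if $B'-B$ is nondecreasing. Both $x_u$ and $f_u$ are pointwise increasing in~$B$ for this order. By \emph{Harris' inequality}, any two decreasing events are positively correlated. (Apply the inequality for product measures after conditioning on finitely many increments; cf.~\cite{Bar}.)

\subsection{The games}
Up to a positive factor, a portfolio is a vector $(\cos\theta,\sin\theta)$ with $\theta\in(-\frac\pi2,\pi)$. Let $\hat\theta_t$ be the angle of a $\log$-optimal portfolio $(\varphi^0_t,\varphi_t)$. Since $\varphi^0d\varphi-\varphi\,d\varphi^0=\tilde Vd\varphi$, purchases increase~$\hat\theta$ and sales decrease it. Moreover, $\hat\theta_T=0$.

For $\theta\in\Theta:=(-\frac\pi2,0)\cup(0,\frac\pi2)\cup(\frac\pi2,\pi)$, set
$$\psi_\theta(y)=\frac{e^y\cos\theta-\sin\theta}{\cos\theta+e^y\sin\theta}$$
where the denominator is positive. Let $I_\theta$ be the set of those $y$ for which it is positive at both $y$ and $y-\ell$. This is $\R$ or an open half-line. The function $\psi_\theta$ is strictly increasing, and it is bounded on $[X-\ell,X]$ as long as $X$ stays in a closed subset of~$I_\theta$. As a function of $s=e^y$, it satisfies
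\begin{equation}\label{eq:AP}
-\frac{\psi_\theta''}{2\psi_\theta'}=\frac{\sin\theta}{\cos\theta+s\sin\theta},
\end{equation}
and the right-hand side is strictly increasing in~$\theta$. So $\psi_{\theta'}$ is a strictly concave increasing function of $\psi_\theta$ if $\theta<\theta'$. Put $\tilde X=\log\tilde S$. By It\^o's formula, \eqref{eq:merton} and \eqref{eq:AP},
\begin{equation}\label{eq:sign}
\mbox{the drift of $\psi_\theta(\tilde X)$ has the sign of }\ \tilde\sigma^2(\hat\theta-\theta).
\end{equation}

\begin{definition}
Consider a stochastic interval on which $X$ stays in a fixed closed subset of~$I_\theta$, and a continuous adapted process $\Lambda$ on it with values in $[X-\ell,X]$. We call $\Lambda$ a \emph{$\theta$-subsolution} if, from any stopping time on, $\psi_\theta(\Lambda)$ is a submartingale until $\Lambda$ hits $X-\ell$. It is a \emph{$\theta$-supersolution} if, likewise, $\psi_\theta(\Lambda)$ is a supermartingale until $\Lambda$ hits~$X$. It is a \emph{$\theta$-solution} if it is both.
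\end{definition}

By Jensen's inequality, a subsolution remains one if $\theta$ is decreased, and a supersolution remains one if $\theta$ is increased, as long as the condition on $X$ holds.

\begin{lemma}\label{lem:comp}
If $\Lambda$ is a $\theta$-subsolution and $\Lambda'$ is a $\theta$-supersolution, then the process $(\psi_\theta(\Lambda)-\psi_\theta(\Lambda'))^+$ is a bounded submartingale. In particular, if $\Lambda\le\Lambda'$ at the end of the interval, then $\Lambda\le\Lambda'$ throughout.
\end{lemma}

\begin{proof}
While the process is positive, we have $X\ge\Lambda>\Lambda'\ge X-\ell$. Hence, from any time on, it is a submartingale until it hits zero. Afterwards it is nonnegative.
\end{proof}

\begin{proposition}\label{prop:games}
For $\theta\in\Theta$ there are Borel functions $\Lambda_\theta(t,x)\in[x(0)-\ell,x(0)]$ on $[0,T]\times C(\R_+)$ with the following properties.
\begin{enumerate}
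\item[(i)] Under each $\p_{t,x}$, the process $\Lambda^\theta_u=\Lambda_\theta(u,x_u)$ is a.s.\ continuous on $\{X\in I_\theta\}$. It is a $\theta$-solution while $X$ stays in a closed subset of~$I_\theta$. Its terminal value is $X_T-\ell$ if $\theta>0$, and $X_T$ if $\theta<0$.
\item[(ii)] $\Lambda_\theta(t,x)$ is nondecreasing in~$x$, and nonincreasing in~$\theta$ on each component of~$\Theta$.
\item[(iii)] For $y\in\R$ we have $\Lambda_\theta(t,x+y)=\Lambda_{\theta'}(t,x)+y$, where $\theta'$ lies in the component of~$\theta$ and $\tan\theta'=e^y\tan\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\underline v\le\overline v$ be bounded, nondecreasing Lipschitz functions. Let $v(t,x)$ be the value under $\p_{t,x}$ of the Dynkin game which pays $\underline v(X)$ if the maximizer stops first or $T$ is reached, and $\overline v(X)$ if the minimizer stops first. Then $v$ is nondecreasing and Lipschitz in~$x$. It is continuous in~$t$, as a change of horizon alters it by at most a multiple of the expected oscillation of~$X$ over the added period. Since $B$ has independent increments, $v(u,x_u)$ is the value process. By the standard theory~\cite{LM}, it is a submartingale until it hits $\underline v(X)$ and a supermartingale until it hits $\overline v(X)$.

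For $\theta\in(0,\frac\pi2)$, take $\underline v=\psi_\theta(\cdot-\ell)$, $\overline v=\psi_\theta$ and $\Lambda_\theta=\psi_\theta^{-1}(v)$.

For $\theta>\frac\pi2$ we have $I_\theta=(y^*,\infty)$, and we close the spread near~$y^*$. Let $y_j=y^*+2^{-j}$, let $\chi_j(y)=(2^j(y-y_j))^+\wedge1$, and take
$$\underline v(y)=\psi_\theta\big((y\vee y_j)-\ell\big),\qquad \overline v(y)=\psi_\theta\big((y\vee y_j)-\ell+\ell\chi_j(y)\big).$$
Set $\Lambda_{\theta,j}=\psi_\theta^{-1}(v)$ if $x(0)>y_j$ and $\Lambda_{\theta,j}=x(0)-\ell$ otherwise. This function is nondecreasing in~$x$. It yields a subsolution while $X\ge y_j$, which equals $X-\ell$ when $X=y_j$, and a solution while $X\ge y_{j-1}$. By Lemma~\ref{lem:comp}, $\Lambda_{\theta,j}$ increases with~$j$ to a limit~$\Lambda_\theta$. By the same lemma and Doob's inequality, the convergence is a.s.\ uniform on any stochastic interval on which $X\ge y_i$. This gives~(i).

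The case $\theta<0$ is reduced to the previous one by the reflection
\begin{equation}\label{eq:mirror}
(X,\Lambda,\theta,W)\mapsto(\ell-X,-\Lambda,\tfrac\pi2-\theta,-W),
\end{equation}
which exchanges bid and ask, because $\psi_{\pi/2-\theta}(-y)=-\psi_\theta(y)$. Here the $\Lambda_{\theta,j}$ are supersolutions which equal $X$ where the spread is closed.

For $\frac\pi2<\theta<\theta'$, the process given by $\Lambda_{\theta',j}$ is a $\theta$-subsolution until its spread closes. Hence $\Lambda_{\theta',j}\le\Lambda_\theta$ by Lemma~\ref{lem:comp}. The other two components are treated in the same way, which proves~(ii). Finally, $\psi_\theta(\cdot+y)$ is an increasing affine function of~$\psi_{\theta'}$ in the situation of~(iii), so the construction commutes with the shift.
\end{proof}

We can now connect the games to the portfolio problem.

\begin{theorem}\label{thm:link}
Let $H\in(\frac12,1)$ and $\theta\in\Theta$. Almost surely, for all $t<T$ with $X_t\in I_\theta$,
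\begin{align}
\hat\theta_t>\theta\quad&\Longrightarrow\quad\Lambda^\theta_t\ge\tilde X_t\ \mbox{ and }\ \Lambda^\theta_t>X_t-\ell,\label{eq:linka}\\
\hat\theta_t<\theta\quad&\Longrightarrow\quad\Lambda^\theta_t\le\tilde X_t\ \mbox{ and }\ \Lambda^\theta_t<X_t.\label{eq:linkb}
\end{align}
\end{theorem}

\begin{proof}
We prove~\eqref{eq:linka}; the proof of~\eqref{eq:linkb} is symmetric. By right-continuity, it suffices to show the first inequality for fixed~$t$, on the event $\{\hat\theta_t>\theta'\}$, where $\theta'>\theta$ lies in the component of~$\theta$. Let $\alpha=\inf\{u>t:\hat\theta_u\le\theta'\}\wedge T$. If $\hat\theta_\alpha\le\theta'$, then stock is sold in every interval $(\alpha-h,\alpha]$, so that $\tilde X_\alpha=X_\alpha-\ell$. Otherwise $\alpha=T$ and $\theta<0$, so that $\Lambda^\theta_\alpha=X_\alpha$. In both cases $\tilde X_\alpha\le\Lambda_\alpha^\theta$.

If $\theta>0$, solvency keeps $X$ in the closure of $I_{\theta'}$ on $[t,\alpha]$, which is a closed subset of~$I_\theta$. By~\eqref{eq:sign}, $\tilde X$ is a $\theta$-subsolution there, and Lemma~\ref{lem:comp} applies. If $\theta<0$, we compare $\tilde X$ with $\Lambda_{\theta,j}$ instead, stop also when its spread closes, and let $j\to\infty$.

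Suppose that the second inequality fails with positive probability. By the section theorem, it then fails with positive probability at some stopping time~$\alpha$. On this event $\Lambda^\theta_\alpha=\tilde X_\alpha=X_\alpha-\ell$. Choose a stopping time $\alpha'>\alpha$ before which $\hat\theta>\theta$, $\Lambda^\theta<X$, and $X$ stays in a closed subset of~$I_\theta$. On $[\alpha,\alpha']$, the process $\psi_\theta(\Lambda^\theta)-\psi_\theta(\tilde X)$ is a nonnegative supermartingale starting at zero, so it vanishes. Thus $\psi_\theta(\tilde X)$ is a supermartingale, and \eqref{eq:sign} and \eqref{eq:merton} give $\tilde\sigma=\tilde\mu=0$ a.e.\ on $[\alpha,\alpha']$. Hence $X\le\tilde X+\ell=X_\alpha$ on this interval, contradicting Theorem~\ref{thm:known}(ii).
\end{proof}

\section{Heuristic derivation of the absence of jumps}\label{sec:heur}

This section is not used in the proofs. Suppose that the investor buys a block at time~$\tau$. By Theorem~\ref{thm:link}, the processes $\Lambda^\theta$ then reach the ask price simultaneously for a whole interval of angles. Postponing part of the purchase by~$\delta$ costs about~$\delta^H$. The benefit is proportional to the probability $p(\delta)$ that, from $\tau+\delta$ on, the investor does not want to make this purchase for a time of order one. Optimality therefore suggests $p(\delta)\lesssim\delta^H$.

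On the other hand, $\tau$ is the \emph{first} time at which the forecast is good enough. So $W$ tends to have been rising just before~$\tau$, on all time scales. If $H$ is close to one, these contributions add up. On most scales, the price then has a predicted slope~$Y$ which is large compared with its noise.

On such a scale, the gap $X-\Lambda^\theta$ is nonnegative and has drift about~$Y$ while it is positive. By smooth pasting, it is at most of order $Y(s+B_s^2)$ after time~$s$. If $\zeta$ is the time it takes to hit zero, comparing expectations gives $s\p(\zeta>s)\ge c\,\E[\zeta\wedge s]$, with a constant $c>0$ that does not depend on~$H$. This differential inequality yields $p(\delta)\gtrsim\delta^{1-c}$. The two bounds are incompatible if $H>1-c$.

\section{Localization at a jump}\label{sec:loc}

{}From now on, $H\in[\frac34,1)$. The letters $C,c,C_1,C_2,\dots$ denote positive \emph{absolute} constants, and $C_R$ depends only on a parameter~$R$. In contrast, $C'$ may depend on the model, on the data chosen below and on the outcome~$\omega$.

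In Sections~\ref{sec:loc}--\ref{sec:escape}, we assume that $\varphi$ has an upward jump in $(0,T)$ with positive probability.

Consider angles $\theta_1<\dots<\theta_6$ in one component of~$\Theta$, a point $y_0\in\bigcap_iI_{\theta_i}$, and $\ve\in(0,\ell/2)$ with $N:=[y_0-\ve,y_0+\ve]\subset\bigcap_iI_{\theta_i}$. Write $\Lambda^i=\Lambda^{\theta_i}$. Let $\psi_i=\psi_{\theta_i}/\psi'_{\theta_i}(y_0)$ on $[y_0-\ve-\ell,y_0+\ve]$, extended continuously by constants. For small~$\ve$,
\begin{equation}\label{eq:L1}
\tfrac12\le\psi_i'\le2\ \mbox{ on }N,\qquad\psi_i(y_0-\ve)-\psi_i(y_0+\ve-\ell)\ge\tfrac12(\sup\psi_i-\inf\psi_i).
\end{equation}
Define the \emph{contact sets}
\begin{align*}
\Gamma^i&=\{t:\Lambda_{\theta_i}(t,x_t)=X_t\},&&i=1,3,5,6,\\
\Gamma^i&=\{t:\Lambda_{\theta_i}(t,y_0+f_t)=y_0\},&&i=2,4 .
\end{align*}
The price level is frozen in $\Gamma^2$ and $\Gamma^4$, which makes these two sets \emph{increasing} functions of the driving path. By Proposition~\ref{prop:games}(ii) and~(iii), a small change of the level is outweighed by passing to the next angle. So for small~$\ve$, and for every path,
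\begin{equation}\label{eq:nested}
\Gamma^1\supset\Gamma^2\supset\dots\supset\Gamma^6\qquad\mbox{on }\{t:X_t\in N\}.
\end{equation}
For $r\in(0,T)$, let
\begin{gather*}
\tau=\inf\{t\ge r:t\in\Gamma^1\mbox{ or }|X_t-y_0|\ge\ve\}\wedge T,\\
\J=\{r<\tau<T,\ \tau\in\Gamma^6,\ |X_\tau-y_0|<\ve/4\}.
\end{gather*}

\begin{lemma}\label{lem:loc}
The data can be chosen such that \eqref{eq:L1} and \eqref{eq:nested} hold and $\p(\J|\F_r)>\frac12$ with positive probability.
\end{lemma}

\begin{proof}
Given an upward jump at~$t$, choose rational angles $\theta_i\in(\hat\theta_{t-},\hat\theta_t)$. Then $X_t\in I_{\theta_i}$. Choose rational $y_0$ and $\ve$ as above and a rational $r<t$, such that $|X-y_0|<\ve/4$ on $[r,t]$ and $\hat\theta<\theta_1$ on $[r,t)$. Since $\tilde X_t=X_t$, Theorem~\ref{thm:link} shows that $t\in\Gamma^6$ and $t=\tau$. By countability, $\p(\J)>0$ for some fixed data.

The martingale $\p(\J|\F_t)$ is continuous, and it equals one at time $\tau$ on~$\J$. So there is a rational $r'>r$ for which $\{\tau>r',\ \p(\J|\F_{r'})>\frac12\}$ has positive probability. Replace $r$ by~$r'$.
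\end{proof}

We fix a typical past up to time $r$ with this property and write $\p$ for the conditional law. Thus $\p(\J)>\frac12$.

\begin{lemma}\label{lem:contact}
Suppose that $\Lambda_{\theta_i}(t,x)=x(0)$ and $|x(0)-y_0|\le\ve/2$. Let $s\le T-t$ and $\Delta=\sup_{u\le s}|X_{t+u}-X_t|$. Then, under $\p_{t,x}$,
\begin{gather}
\E\big[(\psi_i(X_t)-\psi_i(\Lambda^i_{t+s}))^+\big]\le4\E[\Delta]+C'\p(\Delta\ge\ve/2),\label{eq:ca}\\
x(s)-x(0)\ge-C'\big(\|\Delta\|_2^{3/2}+\|\Delta\|_2^2\big),\label{eq:cb}
\end{gather}
where $C'$ does not depend on $t$, $x$ and~$s$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the first time at which $\Lambda^i=X-\ell$ or $|X-y_0|=\ve$, capped at $t+s$. Put $Z=(\psi_i(X_t)-\psi_i(\Lambda^i))^+$. We have $\E[\psi_i(\Lambda^i_\alpha)]\ge\psi_i(X_t)$, and therefore
$$\E[Z_\alpha]\le\E\big[(\psi_i(\Lambda^i_\alpha)-\psi_i(X_t))^+\big]\le2\E[\Delta].$$
On $\{\alpha<t+s,\ \Delta<\ve/2\}$, \eqref{eq:L1} gives $2Z_\alpha\ge\sup\psi_i-\inf\psi_i\ge Z_{t+s}$. This proves~\eqref{eq:ca}, and also $\p(\alpha<t+s)\le C'\E[\Delta]$. Now \eqref{eq:cb} follows from
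$$0\le\E[\psi_i(X_\alpha)]-\psi_i(X_t)\le\psi_i'(X_t)\E[X_\alpha-X_t]+C'\E[\Delta^2]$$
and $\E[X_\alpha-X_{t+s}]\le2\|\Delta\|_2\,\p(\alpha<t+s)^{1/2}$.
\end{proof}

Together with \eqref{eq:holder} and \eqref{eq:noise}, the bound \eqref{eq:cb} shows that
\begin{equation}\label{eq:fpos}
\liminf_{s\downarrow0}s^{-H}f_\tau(s)\ge0\qquad\mbox{a.s.\ on }\J .
\end{equation}

For fixed $\omega\in\J$, write $\p_\tau=\p_{\tau(\omega),x_{\tau}(\omega)}$ and define the \emph{escape probabilities}
$$p(\delta,s)=\p_\tau\big(\Gamma^4\cap[\tau+\delta,\tau+s]=\emptyset\big),\qquad0<\delta<s<T-\tau .$$
These events are decreasing, so Harris' inequality gives
\begin{equation}\label{eq:super}
p(\delta,s')\ge p(\delta,s)\,p(s,s'),\qquad\delta<s<s' .
\end{equation}

\begin{proposition}\label{prop:upper}
For almost every $\omega\in\J$, all $s<T-\tau$ and all $H'<H$, we have $p(\delta,s)=O(\delta^{H'})$ as $\delta\to0$.
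\end{proposition}

\begin{proof}
We work under $\p_\tau$. Normalize $\psi_5$ and $\psi_6$ affinely to have value zero and slope one at~$X_\tau$. By \eqref{eq:AP}, $\psi_5-\psi_6$ is nonnegative on~$N$ and strictly positive at $y_0-\ve$.

Let $\alpha$ be the first time after $\tau$ at which $\Lambda^6=y_0-\ve$ or $X=y_0+\ve$, or which belongs to $\Gamma^5\cap[\tau+\delta,T]$. We cap it at $\tau+s$, and put $\alpha'=\alpha\wedge(\tau+\delta)$. On $[\tau,\alpha]$ we have $X\in N$ and $\Lambda^6>X-\ell$. Hence $\psi_6(\Lambda^6)$ is a submartingale on $[\tau,\alpha]$ starting at zero, while $\psi_5(\Lambda^5)$ is a supermartingale on $[\alpha',\alpha]$. Since $\Lambda^6\le\Lambda^5\le X$,
$$\E_\tau\big[(\psi_5-\psi_6)(\Lambda^6_\alpha)\big]\le\E_\tau[\psi_5(\Lambda^5_\alpha)]\le\E_\tau[\psi_5(X_{\alpha'})]\le C'\delta^{H'},$$
by \eqref{eq:holder} and \eqref{eq:noise}. Thus $\p_\tau(\Lambda^6_\alpha=y_0-\ve)\le C'\delta^{H'}$.

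Let $\mathcal D$ be the event that $X<y_0+\ve$ on $[\tau,\tau+s]$ and $X_{\tau+s}<y_0-\ve$. It is decreasing, and it has positive probability because the noise in \eqref{eq:flow} has full support. If $\mathcal D$ occurs and $\Gamma^4$ misses $[\tau+\delta,\tau+s]$, then $\Lambda^6_\alpha=y_0-\ve$ by~\eqref{eq:nested}. By Harris' inequality, $\p_\tau(\mathcal D)\,p(\delta,s)\le C'\delta^{H'}$.
\end{proof}

\section{The past of the driving Brownian motion}\label{sec:past}

We start with a general fact which has nothing to do with portfolios.

\begin{proposition}\label{prop:dom}
Let $\alpha$ be a bounded stopping time of a Brownian motion~$B$ which is a nonincreasing function of~$B$ for the order~$\preceq$. Then, on an extension of the probability space, there is a Brownian motion $\beta$ such that
$$B_\alpha-B_{\alpha-u}\ge\beta_u\qquad\mbox{for all }u\in[0,\alpha].$$
\end{proposition}

\begin{proof}
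Extend $B$ to negative times by an independent Brownian motion. Fix $h>0$ and let $\xi_m=B_{mh}-B_{(m-1)h}$. Let $\phi$ be a bounded measurable function of a sequence which is a nondecreasing function of its first $d$ partial sums. Put $\phi_m=\phi(\xi_m,\xi_{m-1},\dots)$. We claim that
\begin{equation}\label{eq:swap}
\E[\phi_{m+1}-\phi_m;\ \alpha>mh]\ge0,\qquad m\ge0 .
\end{equation}
The indicator may be replaced by $\chi=\p(\alpha>mh\,|\,\xi_1,\dots,\xi_m)$, which is nonincreasing in each variable. Let
$$\phi^{(i)}=\phi(\xi_m,\dots,\xi_{m-i+1},\xi_{m+1},\xi_{m-i},\dots),$$
so that $\phi^{(0)}=\phi_{m+1}$ and $\phi^{(d)}=\phi_m$. The difference $\phi^{(i)}-\phi^{(i+1)}$ changes sign when $\xi_{m+1}$ and $\xi_{m-i}$ are exchanged, and it is nonnegative if $\xi_{m+1}\ge\xi_{m-i}$. Let $\chi'$ be obtained from $\chi$ by this exchange. Then $\chi-\chi'$ has the same two properties. Hence
$$2\E\big[\chi(\phi^{(i)}-\phi^{(i+1)})\big]=\E\big[(\chi-\chi')(\phi^{(i)}-\phi^{(i+1)})\big]\ge0,$$
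and summing over $i$ proves~\eqref{eq:swap}.

Summing over $m$ gives $\E[\phi_{\lceil\alpha/h\rceil}]\ge\E[\phi_0]$. Letting $h\to0$, we see that the finite-dimensional distributions of $(B_\alpha-B_{\alpha-u})_{u\ge0}$ stochastically dominate those of Brownian motion. Strassen's theorem (see~\cite{KKO}) provides an ordered coupling at all rational~$u$, and continuity completes the proof.
\end{proof}

By~\eqref{eq:nested}, $\tau$ coincides on $\J$ with the first entrance time into $\Gamma^2$ after~$r$, capped at~$T$. This is a nonincreasing stopping time. Hence there is a Brownian motion $\beta$ with
\begin{equation}\label{eq:dom}
w_\tau(u)\ge\beta_u\quad\mbox{for }u\le\tau-r,\qquad\mbox{a.s.\ on }\J .
\end{equation}

Let $R\ge2$ be a power of two and $\delta_k=R^{-k}$. We describe the past on the scale $\delta_k$ by $\hat w_k(u)=\delta_k^{-1/2}w_\tau(\delta_ku)$ and
$$\Xi_k=\sup_{u\ge0}\frac{|\hat w_k(u)|}{(1+u)^{3/4}},\qquad\Xi_k^-=\sup_{u\ge0}\frac{\hat w_k(u)^-}{(1+u)^{3/4}},\qquad Y_k=\frac{f_\tau(\delta_k)}{\sigma\delta_k^H}.$$
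The next lemma follows from \eqref{eq:fpos}, \eqref{eq:dom} and Gaussian estimates. Its proof is given in the appendix.

\begin{lemma}\label{lem:past}
{\rm(i)} Almost surely on $\J$,
$$\limsup_{j\to\infty}\frac1j\sum_{k=1}^j\big(\Xi_k+(\Xi_k^-)^8\big)\le C_R .$$

{\rm(ii)} For all $M,\eta>0$ there is $H_1<1$, depending only on $M$ and~$\eta$, with the following property. If $H>H_1$, then a.s.\ on $\J$ the set $\{k:Y_k\le M\}$ has upper density at most~$\eta$.
\end{lemma}

We also need a time shortly before $\tau$ at which contact was not yet imminent. For a random time $\rho$, we define $\p_\rho$ in the same way as $\p_\tau$.

\begin{lemma}\label{lem:rho}
For all large $k$ there is a random time $\rho=\rho_k\in(r,\tau)$ with the following properties, where $\delta=\delta_k$.
\begin{enumerate}
\item[(i)] Let $\rho+\zeta$ be the first time after $\rho$ which lies in $\Gamma^1$ or at which $|X-y_0|\ge\ve$, capped at~$T$. Then $\E_\rho[\zeta\wedge\delta]=\delta/2$ almost surely.
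\item[(ii)] Every moment of
$$\nu_k=1+\frac{\tau-\rho}{\delta}+\sup_{\rho\le t\le\tau}\frac{|W_t-W_\rho|^2}{\delta}$$
is bounded by a constant depending only on its order.
\end{enumerate}
\end{lemma}

\begin{proof}
The martingales $\E[\tau\wedge s|\F_t]$ are continuous in~$t$ and $1$-Lipschitz in~$s$. Therefore $U_t=\delta^{-1}\E[(\tau-t)^+\wedge\delta\,|\,\F_t]$ has a continuous version. We have $U_\tau=0$, and $U_r>\frac12$ for small~$\delta$. Define
$$\alpha_1=\inf\{t\ge r:U_t\le\tfrac12\},\qquad\alpha_{m+1}=\inf\{t\ge\alpha_m+\delta:U_t\le\tfrac12\},$$
and let $m^*$ be the first $m$ with $\tau<\alpha_m+\delta$. Since $\p(\tau\ge\alpha_m+\delta\,|\,\F_{\alpha_m})\le\frac12$, we have $\p(m^*>m)\le2^{-m}$.

Let $\rho$ be the last of the times $\alpha_1,\dots,\alpha_{m^*}$ at which $U=\frac12$; note that $U_{\alpha_1}=\frac12$. Then (i) follows from the strong Markov property of $W$ at the times~$\alpha_m$. After $\rho$ and up to $\alpha_{m^*}$, consecutive times $\alpha_m$ differ by exactly~$\delta$. Thus $\tau-\rho\le m^*\delta$ and
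$$\sup_{\rho\le t\le\tau}|W_t-W_\rho|\le\sum_{m\le m^*}\sup_{u\le\delta}|W_{\alpha_m+u}-W_{\alpha_m}| .$$
This implies~(ii).
\end{proof}

\section{Escape from the ask price via smooth pasting}\label{sec:escape}

In this section we bound the escape probability over one block of scales from below.

\begin{proposition}\label{prop:block}
There is an absolute constant $C_2$ such that the following holds for almost every $\omega\in\J$ and all $k\ge k_0(\omega)$. If
\begin{equation}\label{eq:good}
Y_k\ge R(1+\Xi_k)\,e^{C_2\nu_k^2},
\end{equation}
then
\begin{equation}\label{eq:fine}
-\log p(\delta_k,\delta_{k-1})\le\big(1-e^{-C_2\nu_k^2}\big)\log R+2C_2\nu_k^2 .
\end{equation}
If \eqref{eq:good} fails, then
\begin{equation}\label{eq:crude}
-\log p(\delta_k,\delta_{k-1})\le C_R\,\nu_k^6(1+\Xi_k^-)^2\log(2+\Xi_k).
\end{equation}
\end{proposition}

\subsection{Change of units}
Fix a typical $\omega\in\J$. By Lemmas~\ref{lem:past} and~\ref{lem:rho}, the Borel-Cantelli lemma, \eqref{eq:holder} and \eqref{eq:fpos},
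\begin{equation}\label{eq:growth}
\nu_k+\Xi_k=O(k),\qquad-1\le Y_k\le\delta_k^{-1/20}\quad\mbox{for large }k .
\end{equation}
All statements in this section are meant for sufficiently large~$k$, and we drop this index.

We measure time from $\rho$ in units of~$\delta$, and Brownian paths in units of $\delta^{1/2}$. The quantities $X$, $\Lambda^i$, $f$ and the values of $\psi_i$ are measured in units of $\sigma\delta^H$. Writing $F=f_\rho$, we then have
$$X_s=X_0+F(s)+\int_0^sK(s-u)\,dB_u .$$
The time $\tau$ becomes a number~$n>0$. The piece of $W$ between $\rho$ and $\tau$ becomes a fixed path $b^\circ$ on $[0,n]$, with $\nu=1+n+\|b^\circ\|^2$ in the supremum norm. Let $X^\circ$ be the value of $X$ at the end of this path. For any continuous path $b$ on an interval $[0,t]$ with $b_0=0$, let $\p_b$ be the law of $b$ continued by a Brownian motion. Thus $\p_\tau=\p_{b^\circ}$, and $\p_\rho$ is Wiener measure.

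The following elementary bounds are proved in the appendix.

\begin{lemma}\label{lem:F}
Let $Q=\nu^2(1+\Xi)$. Then
\begin{align}
|F'(s)-Y|+|f_\tau'(s)-Y|&\le CQ(s^{-3/4}+s),&&s>0,\label{eq:F1}\\
F''(s)&\le C\nu(1+\Xi^-),&&s\ge\tfrac14 .\label{eq:F2}
\end{align}
\end{lemma}

Put $\Phi(M)=|Y|M+QM^2$. If $b$ is a path on $[0,t]$ and $M\ge\nu\vee t\vee\|b\|^2$, then \eqref{eq:F1} and \eqref{eq:noise} give
\begin{equation}\label{eq:Xbound}
\E_b\Big[\sup_{s\le2M}|X_s-X^\circ|\Big]\le C\Phi(M).
\end{equation}
Suppose in addition that $M\le\delta^{-2/3}$. In the original units, $[0,2M]$ then has length at most $2\delta^{1/3}$ and ends before~$T$. Call it an \emph{exit} if $X$ moves by more than $\ve/20$ original units during this period. By \eqref{eq:holder}, \eqref{eq:noise} and the Gaussian tail of $B^*$,
\begin{equation}\label{eq:exit}
\p_b(\mbox{exit})\le\exp(-\delta^{-1/4}).
\end{equation}
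Without an exit, $X$ stays in the interior of~$N$. In the new units, $\sup\psi_i-\inf\psi_i=O(\delta^{-H})$. So exits contribute at most~$1$ to the expectation of any difference of two values of~$\psi_i$.

\subsection{Smooth pasting}
The next estimate plays the role of the smooth pasting conditions in~\cite{GMS}. It is modelled on the quadratic growth bound for parabolic obstacle problems (cf.~\cite{CPS}).

\begin{lemma}\label{lem:paste}
For $i\in\{1,3\}$, the gap $D^i=\psi_i(X)-\psi_i(\Lambda^i)$ satisfies
$$0\le D^i_t\le C\Phi\big(\nu+t+(B_t^*)^2\big)$$
for every path $B$ and every time $t\ge0$ up to the horizon.
\end{lemma}

\begin{proof}
Let $Z=(\psi_i(X^\circ)-\psi_i(\Lambda^i))^+$. Then $D^i\le Z+2|X-X^\circ|$. For a path $b$ on $[0,t]$, put $M=\nu\vee t\vee\|b\|^2$. Let $C_*$ be the supremum of $Z_t(b)/\Phi(M)$ over all $t$ and~$b$. It is finite, and by \eqref{eq:Xbound} it suffices to bound it by an absolute constant. If $M>\delta^{-2/3}$, then $\Phi(M)\ge\delta^{-4/3}$ and the ratio is at most one. So let $M\le\delta^{-2/3}$.

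Under $\p_b$, the process $Z$ is a submartingale from time $t$ until the first contact $\Lambda^i=X$ or exit. At such a contact, $Z\le2|X-X^\circ|$. Hence
\begin{equation}\label{eq:p1}
Z_t(b)\le\E_b[Z_{2M}]+C\Phi(M).
\end{equation}
On the other hand, $\tau\in\Gamma^i$, so \eqref{eq:ca}, \eqref{eq:Xbound} and \eqref{eq:exit} give
\begin{equation}\label{eq:p2}
\E_\tau[Z_{2M}]\le C\Phi(M).
\end{equation}

To compare these two expectations, continue $b$ and $b^\circ$ with the increments of one Brownian motion $\beta$ on $[0,2M]$. Call the resulting paths $B^1$ and~$B^2$. Their difference $d$ is constant after time~$M$, and $\|d\|\le2\sqrt M+2\beta_M^*$. Let $h=2\|d\|$, and let $B^3$ be $B^2$ with the additional drift $-2h/M$ on $[M,\frac32M]$. For $s\ge2M$, \eqref{eq:noise} yields
$$\int_0^{2M}K(s-u)\,d(B^1-B^3)_u\ge-\|d\|K(s)+hK(s/4)\ge0 .$$
So at time $2M$ the forecast for $B^3$ lies below the one for $B^1$. By Proposition~\ref{prop:games}(ii), $Z_{2M}(B^1)\le Z_{2M}(B^3)$.

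The variable $h$ is known at time~$M$. By the Cameron-Martin theorem, $B^3$ has law $\p_\tau$ under the measure with density
$$\mathcal L=\exp\Big(\frac{2h}{M}(\beta_{3M/2}-\beta_M)-\frac{h^2}{M}\Big).$$
Consequently, for every $\eta\in(0,1)$,
$$\E_b[Z_{2M}]\le\eta^{-1}\E_\tau[Z_{2M}]+\E_b[Z_{2M}^2]^{1/2}\,\p(\mathcal L<\eta)^{1/2}.$$
Since $\Phi(zM)\le z^2\Phi(M)$ for $z\ge1$, the definition of $C_*$ gives $\E_b[Z_{2M}^2]^{1/2}\le CC_*\Phi(M)$. Moreover, $h/\sqrt M$ is stochastically dominated by $4+4\beta_1^*$. Hence $\p(\mathcal L<\eta)\to0$ as $\eta\to0$, uniformly in all data. For a small absolute~$\eta$, \eqref{eq:p1} and \eqref{eq:p2} therefore yield $C_*\le C+C_*/2$.
\end{proof}

\subsection{The escape probability}
We consider two situations at once:
$$\mbox{(I)}\quad \p'=\p_\rho,\ t_1=0,\ i=1;\qquad\qquad\mbox{(II)}\quad \p'=\p_\tau,\ t_1=n+1,\ i=3 .$$
In both, $t_1+\zeta$ is the first time from $t_1$ on which lies in $\Gamma^i$ or at which $X$ is not in the interior of~$N$.

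\begin{lemma}\label{lem:gron}
There are absolute constants $C_1,c_1$ with the following property. Let $0<q\le\frac12$, $1\le L\le n+R$ and $a\ge C_1/q$. Suppose that $\E'[\zeta\wedge1]\ge q$, and that $s\mapsto\E'[X_{t_1+s}]$ has derivative at least $a$ on $[q/2,L]$. Then
$$\p'(\zeta>L)\ge q\gamma L^{\gamma-1},\qquad\mbox{where}\quad\gamma=c_1q\,\frac{a^2}{A^2}\le1,\quad A=\nu|Y|+\nu^3QR .$$
\end{lemma}

\begin{proof}
Let $s\in[1,L]$ and $m(s)=\E'[\zeta\wedge s]\ge q$. Let $\beta^*$ be the maximal modulus, up to time $t_1+(\zeta\wedge s)$, of the Brownian motion which continues the given path under~$\p'$. Put $G=1+(\zeta\wedge s)+(\beta^*)^2$. This Brownian motion has run for a time of at most $1+(\zeta\wedge s)$. By the Burkholder-Davis-Gundy inequalities,
$$\E'[G]\le Cm(s)/q,\qquad\E'[G^4]\le Cs^3m(s)/q .$$
By \eqref{eq:noise}, $X$ differs from its mean function by at most $G$ up to time $t_1+(\zeta\wedge s)$.

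On $[t_1,t_1+\zeta]$, the process $\psi_i(\Lambda^i)$ is a supermartingale. We compare $D^i\ge0$ at the times $t_1+(\zeta\wedge\frac q2)$ and $t_1+(\zeta\wedge s)$. Using $\frac12\le\psi_i'\le2$, we obtain
$$\E'\big[D^i_{t_1+(\zeta\wedge s)}\big]\ge\frac a2\Big(m(s)-\frac q2\Big)-4\E'[G]\ge\Big(\frac a4-\frac Cq\Big)m(s).$$
On $\{\zeta\le s\}$, the gap at time $t_1+\zeta$ vanishes unless there is an exit. Exits contribute at most $1\le m(s)/q$. For large $C_1$, it follows that
$$\E'[D^i_{t_1+s};\ \zeta>s]\ge a\,m(s)/5 .$$

On $\{\zeta>s\}$ we have $G\ge s$, and Lemma~\ref{lem:paste} gives $D^i_{t_1+s}\le C\Phi(\nu G)\le CAG^2/s$. By the Cauchy-Schwarz inequality,
$$a\,m(s)\le CA\sqrt{s\,\p'(\zeta>s)\,m(s)/q}.$$
That is, $s\,\p'(\zeta>s)\ge\gamma m(s)$ on $[1,L]$, which forces $\gamma\le1$. Since $m'(s)=\p'(\zeta>s)$ a.e., we get $m(L)\ge qL^\gamma$. Inserting this in the same inequality at $s=L$ proves the assertion.
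\end{proof}

The hypothesis $\E'[\zeta\wedge1]\ge q$ is available at time $\rho$ by Lemma~\ref{lem:rho}. The next lemma transports information from $\rho$ to~$\tau$.

\begin{lemma}\label{lem:transfer}
Let $i\in\{2,4\}$, $1\le L\le R$ and $\mathcal E=\{\Gamma^i\cap[n+1,n+L]=\emptyset\}$. If $\p_\rho(\mathcal E)\ge q>0$, then $-\log\p_\tau(\mathcal E)\le C\nu\log(2/q)$.
\end{lemma}

\begin{proof}
We have $\p_\rho((B_n^*)^2>2n\log(8/q))\le q/2$. So there is a path $b$ on $[0,n]$ with $\|b\|^2\le2n\log(8/q)$ and $\p_b(\mathcal E)\ge q/2$. Let $h=2\|b-b^\circ\|$. Continue $b$ and $b^\circ$ with the same Brownian motion, and add the drift $-h$ on $[n,n+1]$ to the second path. As $K'$ is decreasing, we have for $s\ge n+1$
$$\int_0^nK'(s-u)\,d(b-b^\circ)_u+h\int_n^{n+1}K'(s-u)\,du\ge\big(h-2\|b-b^\circ\|\big)K'(s-n)=0 .$$
Integrating in $s$ shows that, for all $t\ge n+1$, the second path has the smaller~$f_t$. It therefore lies in $\mathcal E$ with probability at least $q/2$. By the Cameron-Martin theorem and the Cauchy-Schwarz inequality, $q^2/4\le e^{h^2}\p_\tau(\mathcal E)$.
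\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
In the new units, $p(\delta_k,\delta_{k-1})=\p_\tau(\mathcal E)$ with $\mathcal E=\{\Gamma^4\cap[n+1,n+R]=\emptyset\}$.

First suppose that \eqref{eq:good} holds, with a large absolute constant~$C_2$. By \eqref{eq:F1}, both $F'$ and $f'_\tau$ are at least $a=Y/2$ on $[\frac14,n+R]$. Moreover, $A\le2\nu Y$. We apply Lemma~\ref{lem:gron} in situation~(I), with $q=\frac12$ and $L=n+2$. Together with \eqref{eq:nested}, this gives
$$\p_\rho\big(\Gamma^2\cap[n+1,n+2]=\emptyset\big)\ge c\nu^{-3}.$$
By Lemma~\ref{lem:transfer}, the same event has $\p_\tau$-probability at least $2q$, where $q=e^{-C\nu^2}$ and $C$ does not depend on~$C_2$. By \eqref{eq:growth} and \eqref{eq:exit}, an exit has probability less than~$q$. So \eqref{eq:nested} shows that $\p_\tau(\zeta\ge1)\ge q$ in situation~(II).

For large $C_2$ we have $a\ge C_1/q$, and both $q$ and $\gamma\ge c_1q/(4\nu)^2$ are at least $e^{-C_2\nu^2}$. Lemma~\ref{lem:gron} in situation~(II) with $L=R-1$, and once more \eqref{eq:nested}, yield $\p_\tau(\mathcal E)\ge q\gamma R^{\gamma-1}$. This proves~\eqref{eq:fine}.

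\medskip

Now suppose that \eqref{eq:good} fails. Let $a=2C_1$ and
$$L=\inf\{s\ge\tfrac14:F'(s)\le a\}\wedge(n+R).$$
Then $\mathcal E$ contains the intersection of the decreasing events
$$\mathcal E_1=\{\Gamma^4\cap[1,L]=\emptyset\},\qquad\mathcal E_2=\{\Gamma^4\cap(L\vee1,n+R]=\emptyset\}.$$
The first is certain if $L<1$. Otherwise, Lemma~\ref{lem:gron} in situation~(I) gives $\p_\rho(\mathcal E_1)\ge cA^{-2}/(n+R)$. Since $Y\ge-1$ and \eqref{eq:good} fails, in either case
$$-\log\p_\rho(\mathcal E_1)\le C_R\,\nu^2\log(2+\Xi).$$

The second event is certain if $L=n+R$. Otherwise, \eqref{eq:F2} shows that $F'\le a':=C\nu^2R(1+\Xi^-)$ on $[L,n+R+1]$. Let $z=6(a'+4)$, and consider the event that $|B_t+zt|\le1$ on $[0,n+R]$. It has $\p_\rho$-probability at least $\exp(-C(n+R)z^2)$. The function $h_1(u)=K(u+1)-K(u)$ is decreasing, with $h_1(0)=1$ and $h_1(1)>\frac16$. So on this event, for $t\in[L\vee1,n+R]$,
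$$f_t(1)=F(t+1)-F(t)+\int_0^th_1(t-u)\,dB_u\le a'+2-\frac z6=-2 .$$
Also, $\sup_{[0,1]}|f_t|=O(\delta^{-1/10})$ by \eqref{eq:F1} and~\eqref{eq:growth}. If $t$ belonged to $\Gamma^4$, then \eqref{eq:cb}, applied to the forecast $y_0+f_t$, would give $f_t(1)\ge-C'\delta^{H/2-3/20}>-2$. Hence $\mathcal E_2$ occurs, and
$$-\log\p_\rho(\mathcal E_2)\le C_R\,\nu^5(1+\Xi^-)^2 .$$
Harris' inequality and Lemma~\ref{lem:transfer} now give~\eqref{eq:crude}.
\end{proof}

\section{The log-optimal portfolio and its trading set}\label{sec:proof}

With the upper and lower bounds for the escape probability at hand, we can prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(i)}]
We first choose the constants, all of which are absolute. By Lemma~\ref{lem:rho}, there is $C_3$ with $\E[\nu_k^{48}]\le C_3/4$, whatever the value of~$R$. Let $c_0=\frac14e^{-C_2C_3}$, and fix a power of two $R$ with $2C_2C_3\le c_0\log R$.

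Assume that $\varphi$ has an upward jump in $(0,T)$ with positive probability. By Fatou's lemma, $\liminf_j\frac1j\sum_{k\le j}\nu_k^{48}<C_3$ with probability at least~$\frac34$. (Finitely many initial terms are omitted from such sums.) Since $\p(\J)>\frac12$, we can fix a typical $\omega\in\J$ and a sequence $j\to\infty$ along which these averages are at most~$C_3$. All averages and frequencies below are upper limits along this sequence.

By Jensen's inequality, the average of the right-hand side of \eqref{eq:fine} is at most
\begin{equation}\label{eq:avg}
(1-4c_0)\log R+2C_2C_3\le(1-3c_0)\log R .
\end{equation}
By Young's inequality, the square of the right-hand side of \eqref{eq:crude} is at most $C_R(\nu_k^{48}+(\Xi_k^-)^8+\Xi_k)$. Its average is at most $C_R$ by Lemma~\ref{lem:past}(i). By the Cauchy-Schwarz inequality, there is thus an absolute $\eta>0$ with the following property: if \eqref{eq:good} fails with frequency at most $2\eta$, then the corresponding bounds \eqref{eq:crude} contribute at most $c_0\log R$ to the average.

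By Markov's inequality, there is an absolute $z$ such that $\nu_k\vee\Xi_k>z$ has frequency at most~$\eta$. Let $H_1$ be given by Lemma~\ref{lem:past}(ii) for this $\eta$ and $M=R(1+z)e^{C_2z^2}$, and put
$$H_0=\max\{\tfrac34,\ H_1,\ 1-c_0\}.$$
If $H>H_0$, then \eqref{eq:good} does fail with frequency at most $2\eta$. By \eqref{eq:super}, Proposition~\ref{prop:block} and \eqref{eq:avg},
$$p(\delta_j,\delta_{k_0})\ge\prod_{k_0<k\le j}p(\delta_k,\delta_{k-1})\ge\delta_j^{\,1-2c_0+o(1)}$$
along our sequence. This contradicts Proposition~\ref{prop:upper} with $H'=1-c_0$. Hence there are no upward jumps.

{}From Section~\ref{sec:loc} on, neither the terminal values of the games nor the value of $X_0$ has been used. The remaining assertions of Proposition~\ref{prop:games} and Theorem~\ref{thm:link} are invariant under the reflection~\eqref{eq:mirror}, which exchanges purchases and sales. So there are no downward jumps either. By the self-financing condition, $\varphi^0$ is continuous as well.
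\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(ii)}]
Fix $t\in(0,T)$ and suppose that $\tilde X_t=X_t$. As $\tilde V_t>0$, there is a rational $\theta\in\Theta$ with $\theta<\hat\theta_t$ and $X_t\in I_\theta$. By \eqref{eq:linka}, $\Lambda^\theta_t=X_t$. The proof of \eqref{eq:cb} involves only one angle and \eqref{eq:L1}, so we obtain $\liminf_{s\downarrow0}s^{-H}f_t(s)\ge0$ as in~\eqref{eq:fpos}. This event has probability zero, because $2^{kH}(f_t(2^{-k})-\mu2^{-k})$ is a stationary, ergodic, centred and nondegenerate Gaussian sequence. The same argument applies at the bid price.

By Fubini's theorem, the closed set $\{\tilde S=S\}\cup\{\tilde S=(1-\lambda)S\}$ is a.s.\ Lebesgue null. It contains the trading set. By~(i), the latter is the support of a measure without atoms, so it has no isolated points. It is therefore empty or a Cantor set.

Finally, suppose that it is a.s.\ empty, so that $\hat\theta=\hat\theta_0$ on $[0,T)$. On $\{\hat\theta_0<\frac\pi3\}$, \eqref{eq:linkb} shows that $\psi_{\pi/3}(\Lambda^{\pi/3})$ is a supermartingale. On $\{\hat\theta_0>\frac\pi6\}$, \eqref{eq:linka} shows that $\psi_{\pi/6}(\Lambda^{\pi/6})$ is a submartingale. On these two events, respectively,
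\begin{align*}
\psi_{\pi/3}(X_{T/2})&\ge\E[\psi_{\pi/3}(X_T-\ell)\,|\,\F_{T/2}],\\
\psi_{\pi/6}(X_{T/2}-\ell)&\le\E[\psi_{\pi/6}(X_T-\ell)\,|\,\F_{T/2}].
\end{align*}
Given $\F_0$, the pair $(X_{T/2},f_{T/2}(T/2))$ is a nondegenerate Gaussian vector. Hence each inequality fails with positive conditional probability. Since the two events belong to $\F_0$ and cover the probability space, this is a contradiction.
\end{proof}

\section*{Appendix. Proofs of Lemmas~\ref{lem:past} and~\ref{lem:F}}

\begin{proof}[Proof of Lemma~\ref{lem:past}]
(i) We bound the averages of $\Xi$ at all times simultaneously; compare the treatment of exceptional times in~\cite{Pey}. Let $\Xi(t,j)$ be defined like $\Xi_k$, with $t$ and $2^{-j}$ in place of $\tau$ and~$\delta_k$. We argue under the unconditioned law. For fixed~$t$, the variables
$$z_i=2^{i/2}\sup\{|w_t(u)-w_t(2^{-i})|:2^{-i}\le u\le2^{1-i}\},\qquad i\in\mathbb Z,$$
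are independent and identically distributed, with Gaussian tails. Moreover, $\Xi(t,j)\le\sum_i2^{-|i-j|/4}z_i$. So $\sum_{j=1}^m\Xi(t,j)\le\sum_ia_iz_i$, where $0\le a_i\le C$ and $\sum_ia_i\le Cm$. It follows that
$$\E\Big[\exp\sum_{j=1}^m\Xi(t,j)\Big]\le e^{Cm}.$$
By a union bound and the Borel-Cantelli lemma, a.s.\ for large~$m$, the sum is at most $Cm$ for all $t\in2^{-m}\mathbb Z\cap[0,T+1]$. If $t\le t'\le t+2^{-m}$ and $j\le m$, then $\Xi(t,j)\le4\Xi(t',j)$. The bound therefore extends to all $t\in[0,T]$. As $R$ is a power of two, this proves the assertion for~$\Xi_k$.

Next, let $\beta$ be as in \eqref{eq:dom} and $\beta^k_u=\delta_k^{-1/2}\beta_{\delta_ku}$. The sequence $(\beta^k)_k$ is stationary and ergodic. Since $|w_\tau(u)-\beta_u|\le C'u^{3/4}$ for $u\ge\tau-r$, we have on $\J$
\begin{equation}\tag{A.1}\label{eq:A1}
\hat w_k(u)\ge\beta^k_u-C'\delta_k^{1/4}u^{3/4},\qquad u\ge0 .
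\end{equation}
Hence $\Xi_k^-\le\sup_u|\beta_u^k|(1+u)^{-3/4}+o(1)$. This supremum has moments of all orders, and the ergodic theorem completes the proof of~(i).

(ii) For $s\ge1$, let $h_s(u)=(K(u+s)-K(u))/s$ and $g_s=h_1-h_s$. The function $-h_s'(u)$ is the average of $|K''|$ over $[u,u+s]$, so it decreases with~$s$. Thus $-g_s'\ge0$. Moreover, $g_s'$ is integrable against $(1+u)^{3/4}$. By \eqref{eq:f} and~\eqref{eq:A1},
$$Y_k-\frac{f_\tau(s\delta_k)}{s\sigma\delta_k^H}=-\int_0^\infty g_s'(u)\hat w_k(u)\,du\ge\int_0^\infty g_s\,d\beta^k-o(1).$$
In view of \eqref{eq:fpos}, for any $s_1,\dots,s_m\ge1$,
$$Y_k\ge\max_{i\le m}\int_0^\infty g_{s_i}\,d\beta^k-o(1).$$
By the ergodic theorem, the upper density of $\{k:Y_k\le M\}$ is at most
\begin{equation}\tag{A.2}\label{eq:A2}
\p\Big(\max_{i\le m}\int_0^\infty g_{s_i}\,d\beta\le M+1\Big).
\end{equation}

We have $0\le g_s(u)\le1\wedge su^{-3/2}$ for all $H\in[\frac34,1]$. So the Gaussian vector in \eqref{eq:A2} is also defined for $H=1$, and its covariance is continuous in~$H$. For $H=1$ and $s\to\infty$, the functions $g_s$ increase to $h_1\notin L^2$. Hence $\|g_s\|_2\to\infty$, and $g_s/\|g_s\|_2$ tends to zero uniformly, and so weakly in~$L^2$. We can therefore choose the $s_i$ successively such that the variances are arbitrarily large and the correlations arbitrarily small. Then \eqref{eq:A2} is arbitrarily close to $2^{-m}$. For suitable $m$ and $s_i$, it is less than $\eta$ at $H=1$, and hence for all $H$ near one.
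\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
We use the units of Section~\ref{sec:escape}. By~\eqref{eq:f},
$$f_\tau''(s)=-\int_0^\infty K'''(u+s)\hat w(u)\,du,$$
and the same formula holds for $F''$ with $\hat w$ replaced by $\check w(u)=\hat w(u+n)-\hat w(n)$. Since $|\hat w(n)|\le\|b^\circ\|\le\nu$,
$$|\check w(u)|\le2\nu\,\Xi\,(1+u)^{3/4},\qquad\check w(u)\ge-\nu(1+\Xi^-)(1+u)^{3/4}.$$
For $H\in[\frac34,1)$ we have $K'''>0$ and
$$\int_0^\infty K'''(u+s)(1+u)^{3/4}du\le C(1+s^{-7/4}).$$
This proves~\eqref{eq:F2}. It also gives $|f_\tau''(s)|+|F''(s)|\le C\nu\,\Xi\,(1+s^{-7/4})$.

Integrating, we get $|f_\tau'(s)-f_\tau'(1)|\le C\nu\,\Xi\,(s^{-3/4}+s)$. Since $Y=\int_0^1f_\tau'(s)ds$, this yields \eqref{eq:F1} for~$f_\tau'$. Similarly, $|F'(s)-F'(n+1)|\le C\nu^2\,\Xi\,(s^{-3/4}+s)$. Finally, \eqref{eq:flow} shows that
$$|f_\tau'(1)-F'(n+1)|=\Big|\int_0^nK'(n+1-u)\,db^\circ_u\Big|\le2K'(1)\|b^\circ\|\le\nu,$$
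which gives \eqref{eq:F1} for~$F'$.
\end{proof}

\end{document}
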